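# HEAVIEST CIRCUITS: A SHORT PROOF OF NP-HARDNESS THROUGH CLIQUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribution patching scores the edges of a neural network, after which a circuit must be extracted under an edge budget. The GRACE paper recently proved that finding the heaviest such circuit is NP-hard, even when consecutive layers are fully connected. Its reduction from Set Cover needs large forcing weights and an argument that repairs incomplete covers. We give a proof that needs neither. We place the matrix $A+2I$, where $A$ is the adjacency matrix of a graph, between two hidden layers. Two inequalities then show that a heavy circuit is a clique. The proof recovers the full theorem, including strong NP-hardness on four fully connected layers, and needs only the weights $0,1,2$ and a single output neuron. It also shows that the problem is W[1]-hard when parameterized by the budget.

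## 1 INTRODUCTION AND RELATED WORK

Circuit discovery often ends with a combinatorial step. Once every edge of a model has an attribution score, one must keep a few high-scoring edges that together connect the inputs to the outputs. This is done by greedy search (Hanna et al., 2024), by integer programming (Nikankin et al., 2025), or by taking unions of heavy paths (He et al., 2026). Hanna et al. (2024) suspected that an exact search of this kind is NP-hard. The authors of GRACE (Anonymous, 2026, Theorem 1) formalized the problem and proved its hardness. Theirs is the only earlier proof we know of. App. A discusses further work and the origins of the ideas we use.

**The roadblock: fully connected layers.** Hardness is easy to prove if the reduction may delete edges. Create a neuron for each set and for each item of a Set Cover instance, join each set only to its own items, and reward a circuit for every item it reaches. A dense layer, however, has no missing edges. A reduction can give an unwanted edge weight zero, but a circuit may still use it, so any set can feed any item. GRACE overcomes this with a second, much larger weight that forces every item into the circuit. It then counts the items fed only by zero-weight edges and adds sets to cover them.

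We avoid the roadblock by encoding density instead of reachability. Each hidden neuron spends part of the budget on its connection to the input or the output. A heavy circuit must therefore collect its weight on few neurons, just as a clique collects many edges on few vertices.

**Contributions.**

- **A shorter proof.** We reduce directly from CLIQUE, whose NP-completeness is the only outside fact the proof uses. The construction is one matrix, and the analysis is two inequalities.
- **A stronger statement.** The same proof gives hardness with constant weights, with any number of output neurons, and in the parameterized sense.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

We work with the extraction problem of Anonymous (2026, Problem 3).

**Definition 1 (Weighted Computation Graph)** *A weighted computation graph $\Phi_C(V,E,W)$ is a directed acyclic graph with a weight $W(e)\ge 0$ on each edge $e$. Its vertices are called neurons, its sources input neurons, and its sinks output neurons.*

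In applications, $W(e)$ is the magnitude of the attribution score of $e$.

**Definition 2 (Circuit)** *A subgraph $C=(V_C,E_C)$ of $\Phi_C$ is a circuit if each of its neurons belongs to an input-to-output path contained in $C$. Its weight is $W(C)=\sum_{e\in E_C}W(e)$.*

In particular, each hidden neuron of a circuit has an incoming and an outgoing edge in that circuit.

**Problem 1 (Heaviest circuit)** *Given $\Phi_C(V,E,W)$ and an integer $k$, return a circuit of maximum weight among those with at most $k$ edges.*

## 3 PROPOSED REDUCTION

### 3.1 NP-HARDNESS OF CIRCUIT EXTRACTION

**Theorem 1** *Problem 1 is strongly NP-hard. This holds even when all weights lie in $\{0,1,2\}$ and $\Phi_C$ consists of four layers, with consecutive layers fully connected and with any fixed positive numbers of input and output neurons.*

PROOF. We reduce from the following problem, which is NP-complete (Karp, 1972).

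**Definition 3 (Clique Problem)** *Given a simple undirected graph $H$ on a vertex set $U$ and an integer $q$ with $2\le q\le |U|$, decide whether $H$ has $q$ pairwise adjacent vertices.*

**Construction.** The four layers are the inputs, $X=\{x_u:u\in U\}$, $Y=\{y_u:u\in U\}$, and the outputs. Consecutive layers are fully connected. Set

$$
W(x_u,y_v)=\begin{cases}2&\text{if }u=v,\\ 1&\text{if }u\text{ and }v\text{ are adjacent in }H,\end{cases}
$$

and give every other edge weight $0$. The budget is $k=q^2+2q$. This instance is built in polynomial time. We show that $H$ has a $q$-clique if and only if some circuit with at most $k$ edges has weight at least $q^2+q$.

**Clique ⇒ circuit.** Let $K$ be a $q$-clique. Take the $q^2$ edges $(x_u,y_v)$ with $u,v\in K$. Add $q$ edges from one input neuron to these $x_u$, and $q$ edges from these $y_v$ to one output neuron. The result is a circuit with $k$ edges and weight $2q+q(q-1)=q^2+q$.

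**Circuit ⇒ clique.** Let $C$ be a circuit with at most $k$ edges and weight at least $q^2+q$. Put

$$
S=\{u:x_u\in V_C\},\qquad T=\{u:y_u\in V_C\},\qquad K=S\cup T .
$$

In $C$, each $x_u$ has an edge from an input and each $y_u$ has an edge to an output. These $|S|+|T|$ edges have weight $0$. Every other edge of $C$ has weight at most $1$, except for at most $|S\cap T|$ edges of weight $2$. Hence

$$
q^2+q\;\le\;W(C)\;\le\;k-|S|-|T|+|S\cap T|\;=\;q^2+2q-|K|, \tag{1}
$$

so $|K|\le q$. Now let $e(K)$ be the number of edges of $H$ inside $K$. Every edge of positive weight in $C$ is of the form $(x_u,y_v)$ with $u,v\in K$, so

$$
q^2+q\;\le\;W(C)\;\le\;2|K|+2e(K)\;\le\;2q+2e(K). \tag{2}
$$

Thus $K$ has at most $q$ vertices and spans at least $\binom q2$ edges. It is a $q$-clique.

The weight of a heaviest circuit therefore decides CLIQUE. All numbers in the instance are polynomially bounded, so the hardness is strong. □

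**Role of the diagonal.** The extra unit on the edges $(x_u,y_u)$ makes the two layers select the same vertices. Without it, a complete bipartite subgraph of $H$ with $q$ vertices on each side would score as much as a $q$-clique.

**Comparison.** Table 1 sets the two proofs side by side.

Table 1: The two reductions. The Set Cover instance has $n$ items and $m$ sets.

| | GRACE, App. E | Theorem 1 |
|---|---|---|
| Source problem | Set Cover | Clique |
| Weights | $0,\ 1,\ mn+1$ | $0,\ 1,\ 2$ |
| Nonzero weight matrices | two | one |
| Output neurons | one per item | one suffices |
| Building the circuit | assign items to the sets of an irredundant cover | take all pairs in the clique |
| Reading the circuit | force the heavy edges, count zero-weight parents, repair the cover | Eqs. 1 and 2 |

### 3.2 CONSEQUENCES

The circuit built from a clique is weakly connected and has exactly $k$ edges, while the converse assumes neither property. Theorem 1 therefore also holds if either is required. Deeper networks and skip connections are handled by the same two inequalities (App. B).

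Budgets are small in practice, so one might hope to confine the exponential cost to $k$. The reduction speaks against this too.

**Corollary 1** *Deciding whether some circuit with at most $k$ edges reaches a given weight is W[1]-hard with parameter $k$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, Problem 1 cannot be solved in time $f(k)\,|V|^{O(1)}$ for any computable $f$, even on the graphs of Theorem 1.*

PROOF. CLIQUE is W[1]-hard with parameter $q$ (Downey & Fellows, 1995), and $k=q^2+2q$ depends on $q$ alone. □

## 4 CONCLUSION

We gave a short proof that budgeted circuit extraction is strongly NP-hard on fully connected layers. End-to-end connectivity charges a circuit for each neuron it uses, and this turns extraction into a search for a dense subgraph. One matrix of scores is enough to make that search hard.

**Limitations.** As in GRACE, the scores are an arbitrary part of the input. We make no claim about the scores that trained models typically produce, or about hardness of approximation.

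## A RELATED WORK

**Origins of the argument.** The hardness theorem is due to Anonymous (2026). We keep their four-layer layout and their use of zero-weight edges to make a neuron consume budget. The other ingredients are classical:

- Taking two copies of the vertex set is the bipartite double cover construction.
- The step after Eq. 2 is the usual link between cliques and dense subgraphs (Corneil & Perl, 1984; Asahiro et al., 2002).
- Gilboa & Zemel (1989) use an adjacency matrix with a heavier diagonal to encode cliques in two-player games.

What we add is the observation that, with diagonal $2$, the cost of the neurons and the diagonal bonus combine into the single term $|S\cup T|$ in Eq. 1.

**Other routes.** The sparse construction sketched in §1 is the textbook reduction from Set Cover to directed Steiner tree. As explained there, it fails on fully connected layers. One could also use our layout with Balanced Complete Bipartite Subgraph (Garey & Johnson, 1979, problem GT24). The hardness of that problem rests on a further reduction from CLIQUE, a step the diagonal makes unnecessary.

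**Circuits defined by behavior.** Adolfi et al. (2025) prove classical and parameterized hardness, in part from CLIQUE, for circuits that must reproduce a network's outputs. Hadad et al. (2026) compute such circuits with verified guarantees. Those problems depend on the function the network computes, whereas Problem 1 depends only on its graph and additive edge scores.

## B OTHER ARCHITECTURES

In both extensions below, all new edges have weight $0$, so Eq. 2 is unaffected.

**Deeper networks.** Append $r$ fully connected layers after the fourth, and raise the budget to $k+r$. The circuit built from a clique reaches the new outputs by a path of $r$ edges. Conversely, every nonempty circuit contains at least $r$ new edges, in addition to the $|S|+|T|$ zero-weight edges already counted. The two terms $r$ cancel, and Eq. 1 stands.

**Skip connections.** Add any neurons and edges, parallel edges included, to the four-layer graph, provided that it stays acyclic and that its inputs and outputs remain inputs and outputs. The circuit built from a clique is still a circuit. Conversely, choose in $C$ one edge entering each $x_u$ with $u\in S$ and one edge leaving each $y_v$ with $v\in T$. These edges have weight $0$. They are distinct, since an edge $(y_v,x_u)$ would form a cycle with $(x_u,y_v)$. So Eq. 1 stands again. This case includes the transformer graphs of Hanna et al. (2024), with $X$ and $Y$ the heads of two attention layers.
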